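\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sign}{sign}

\title{Nearly linear absolute value reformulations of EVLCPs\\
and a superlinear lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Wei, Lin, Chen, Yu and Han solve the extended vertical linear
complementarity problem (EVLCP) with $s+1$ affine maps through a nested equation
containing $2^s-1$ absolute values. We determine, up to a factor $s^{o(1)}$, how
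far this number can be reduced among reformulations that apply one scalar formula
componentwise and use no auxiliary variables. We construct a reformulation with
$O\big(s\,2^{\sqrt{2\log_2 s}}\sqrt{\log s}\big)=s^{1+o(1)}$ absolute values, and
we prove that at least $\frac16\log_2 (s+1)!$ are necessary, whatever the
coefficients and the nesting depth. If absolute values may carry minus signs, a
further factor $O(\log(s/\varepsilon))$ gives a residual within relative error
$\varepsilon$ of the natural one. Under the singular value condition of Wei et
al., and for sufficiently small $\varepsilon$, their error bound and their
fixed-time stability theorem carry over to this residual. The lower bound is
attained up to a constant factor by formulas that need only be correct on
well-separated nonnegative inputs.

\medskip
{\small {\bf Keywords.} Extended vertical linear complementarity problem,
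absolute value equation, formula size, lower bound, fixed-time stability.}
\end{quote}

\section{Introduction}
Fix an integer $s\ge1$, matrices $A_0,\ldots,A_s\in\mathbb R^{n\times n}$ and
vectors $q_0,\ldots,q_s\in\mathbb R^n$. The extended vertical linear
complementarity problem (EVLCP) asks for an $x\in\mathbb R^n$ with
\begin{equation}\label{eq:evlcp}
\Phi(x):=\min\{A_0x+q_0,\ A_1x+q_1,\ \ldots,\ A_sx+q_s\}=0,
\end{equation}
the minimum being taken in each component. This problem was studied by Gowda and
Sznajder \cite{gs}, and it contains the vertical problem of Cottle and Dantzig
\cite{cd}. We write $k=s+1$ for the number of affine maps.

Many methods begin by rewriting \eqref{eq:evlcp} with absolute values. Mezzadri
\cite{mezz} does this with auxiliary variables, and He and Vong \cite{hv} do it
without them. Wei et al.\ \cite{wei} place the latter reformulation in a class of
nested equations, which they call new generalized absolute value equations
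(NGAVE). Under a singular value condition they obtain unique solvability, an error
bound and a fixed-time stable dynamical model. Their equation for
\eqref{eq:evlcp} is an NGAVE of order $s$. It contains $2^s-1$ absolute values,
each with a coefficient matrix.

This growth comes from the identity $\min\{a,b\}=\frac12(a+b-|a-b|)$, which writes
both arguments twice. If absolute values may carry minus signs, the identity can
be applied along a balanced tree, and $(k^2-1)/3$ absolute values suffice when $k$
is a power of two. This folklore quadratic count is the best earlier bound that we
know. We ask how many absolute values are really needed.

Closely related questions have been studied for neural networks with the
activation $t^+=\max\{t,0\}$. Two hidden layers suffice to compute the maximum of
any number of inputs \cite{brunck}. Superlinear lower bounds on the width are
known when the depth is small \cite{srv,safran}, and bounds on the weights can
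prevent even approximation \cite{zhang}. Mahajan et al.\ \cite{mnt} show that size
$\Theta(k\log k)$ is necessary and sufficient to write the maximum as a difference
of two $(\min,+)$ formulas. These results do not answer our question, in which
depth, coefficients and subtraction are unrestricted. Moreover, $s$ nonlinear
operations compute the minimum if intermediate values may be reused, or if $t^+$
is available, because $\min\{a,b\}=a-(a-b)^+$. A superlinear lower bound must
therefore use both the absence of reuse and the special nature of $|t|$.

We consider reformulations obtained by applying one scalar formula componentwise
to $A_0x+q_0,\ldots,A_sx+q_s$, with no auxiliary variables. Let $L(k)$ be the
least number of absolute values in such a reformulation. Our main result is
\begin{equation}\label{eq:main}
\tfrac16\log k!\ \le\ L(k)\ \le\ O\Big(k\,2^{\sqrt{2\log k}}\sqrt{\log k}\Big).
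\end{equation}
Thus the optimal exponent is $1$, but linear size is impossible
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound also holds with
plus signs only, as in \cite{wei}, and the least possible order of the NGAVE is
$\Theta(\log k)$ (Theorems~\ref{thm:positive} and~\ref{thm:lower}). With minus
signs allowed, $k^{1+o(1)}\log(2/\varepsilon)$ absolute values reproduce $\Phi$ up
to relative error $\varepsilon$. Under the condition of \cite{wei}, and for
sufficiently small $\varepsilon$, the dynamical model built on this short residual
is still fixed-time stable (Theorem~\ref{thm:dyn}). We do not close the factor
$k^{o(1)}$ between the two sides of \eqref{eq:main}.

Our construction compares a long expression with many variables through a chain of
reflections, so that the expression is written only once. Summing truncated
candidates over groups of growing size is an idea used by Safran et al.\
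\cite{srv}, and the step that improves the accuracy resembles the folding scheme
of Ben-Tal and Nemirovski \cite{bn}. The lower bound linearizes absolute values by
making variables large, as in \cite{safran}. Its core is a weighted elimination of
variables, which yields an inequality of the type used by Hansel \cite{hansel}.
The Boolean lower bound of Fischer et al.\ \cite{fmp} is similar in spirit.

Section~\ref{sec:pre} defines the reformulations and collects the known results
that we need. Section~\ref{sec:upper} constructs the short reformulations and
analyzes the dynamical model. Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes.

\textbf{Notations.} Logarithms are to base $2$. For real $t$ we put
$t^+=(|t|+t)/2$ and $t^-=(|t|-t)/2$. For $w=(w_0,\ldots,w_s)\in\mathbb R^k$ and an
index set $I$, we put $\mu_I=\min_{j\in I}w_j$, with $\mu_\emptyset=+\infty$, and
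$\mu=\mu(w)=\min_jw_j$. The nonnegative orthant is $\mathbb R^k_+$, and $e_a$ is
the unit vector of the coordinate $a$. The Euclidean and spectral norms are
written $\|\cdot\|$, and $\sigma_{\min}$ is the least singular value. In a rooted
tree, ancestors lie \emph{above} descendants, and the depth of a node is its
distance from the root.

\section{Preliminaries}\label{sec:pre}
We first make precise what is being counted.

\begin{definition}\label{def:formula}
A \emph{formula} $F$ is a finite rooted tree with an affine function
$\ell_v:\mathbb R^k\to\mathbb R$ at every node $v$ and a sign $c_v\in\{1,-1\}$ at
every non-root node. The node $v$ computes
\[
F_v(w)=\ell_v(w)+\sum_{u\text{ child of }v}c_u|F_u(w)|,
\]
and $F(w)$ is the value at the root. The \emph{size} of $F$ is the number of
non-root nodes, that is, the number of absolute values. The formula is
\emph{positive} if all $c_v=1$, and \emph{homogeneous} if all $\ell_v$ are linear.
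\end{definition}

Positive factors can be moved inside absolute values. Hence a linear combination
of formulas is a formula whose size is at most the sum of their sizes. Also $|F|$
has size $\size(F)+1$, and $F^+$ has size at most $2\size(F)+1$.

\begin{definition}
A formula $F$ is a \emph{complementarity formula} if, for all $w\in\mathbb R^k$,
we have $F(w)=0$ exactly when $\mu(w)=0$. The least size of a complementarity
formula is denoted by $L(k)$.
\end{definition}

Applying $F$ componentwise gives the equation
\begin{equation}\label{eq:ref}
F(A_0x+q_0,\ldots,A_sx+q_s)=0,
\end{equation}
in which each node $v$ contributes one term $B_vx+b_v$. Equations
\eqref{eq:evlcp} and \eqref{eq:ref} have the same solutions for all data if and
only if $F$ is a complementarity formula. For necessity, take $n=1$ and $x=0$.

The NGAVE of \cite{wei} can be described as follows. Let $\mathcal N_0$ consist of
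the affine maps, and let
\[
\mathcal N_r=\{P+|Q|:\ P,Q\in\mathcal N_{r-1}\}.
\]
An NGAVE of \emph{order} $r$ is an equation $\varphi(x)=0$ with
$\varphi\in\mathcal N_r$. We use the same notation for scalar functions of $w$.
Members of $\mathcal N_r$ are positive formulas of size $2^r-1$. Conversely, every
positive formula belongs to some $\mathcal N_r$ when the unused blocks are set to
zero. Its size then counts the absolute values that remain.

Next we recall the condition of \cite{wei}. Their positive diagonal scaling
$\Omega$ is absorbed into $A_0$ and $q_0$. Put $M_s=A_s$ and
$M_j=\frac12(A_j+M_{j+1})$ for $j<s$, and let
\begin{equation}\label{eq:const}
M=M_0,\qquad \sigma=\sigma_{\min}(M),\qquad
\beta=\frac12\sum_{j=0}^{s-1}\|A_j-M_{j+1}\|.
\end{equation}
The NGAVE in \cite[Remark 3.1]{wei} has residual $-2^s\Phi$ and leading matrix
$B_0=-2^sM$. Its condition $\sigma_{\min}(B_0)>\sum_{i,j}\|B_i^j\|$ reads
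\begin{equation}\label{eq:cond}
\sigma>\beta.
\end{equation}

\begin{lemma}[{\cite[Lemma 3.1 and Theorem 1]{wei}}]\label{lem:wei}
The map $x\mapsto\Phi(x)-Mx$ is $\beta$-Lipschitz. If \eqref{eq:cond} holds, then
\eqref{eq:evlcp} has exactly one solution $x_*$.
\end{lemma}

\begin{proof}
We give the argument in our normalization. Let $z_j=A_jx+q_j$, $m_s=z_s$ and
$m_j=\frac12(z_j+m_{j+1})$. The maps $E_j=m_j-\min\{z_j,\ldots,z_s\}$ satisfy
$E_s=0$ and $E_j=\frac12(E_{j+1}+|z_j-m_{j+1}+E_{j+1}|)$. Each step increases the
Lipschitz constant by at most $\frac12\|A_j-M_{j+1}\|$, which proves the first
claim. Under \eqref{eq:cond}, the map $x\mapsto x-M^{-1}\Phi(x)$ is therefore a
contraction.
\end{proof}

Finally, let $g:\mathbb R^n\to\mathbb R^n$, $\rho_1,\rho_2>0$ and
$0<\lambda_1<1<\lambda_2$. Consider
\begin{equation}\label{eq:ode}
\frac{{\rm d}x}{{\rm d}t}
=-\big(\rho_1\|g(x)\|^{\lambda_1-1}+\rho_2\|g(x)\|^{\lambda_2-1}\big)g(x),
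\end{equation}
where the right-hand side is defined to be zero when $g(x)=0$.

\begin{lemma}[{\cite[Proposition 1]{garg}}]\label{lem:exist}
Suppose that $g$ is locally Lipschitz, $g(x_*)=0$, and $(x-x_*)^\top g(x)>0$ for
all $x\ne x_*$. Then \eqref{eq:ode} has exactly one solution on $[0,\infty)$ for
each initial point.
\end{lemma}

\begin{lemma}[{\cite[Lemma 1]{poly}}]\label{lem:ft}
Let $g(x_*)=0$ and $V=\frac12\|x-x_*\|^2$. Suppose that
${\rm d}V/{\rm d}t\le-c_1V^{\kappa_1}-c_2V^{\kappa_2}$ along all solutions of
\eqref{eq:ode}, where $c_1,c_2>0$ and $0<\kappa_1<1<\kappa_2$. Then $x_*$ is
globally fixed-time stable, and every solution reaches $x_*$ by the time
$\frac1{c_1(1-\kappa_1)}+\frac1{c_2(\kappa_2-1)}$.
\end{lemma}

\section{The short reformulation and its dynamical model}\label{sec:upper}
In this section we prove the upper bound in \eqref{eq:main} and apply it to
\eqref{eq:evlcp}. The basic tool is a chain of reflections. For an index set $J$
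and a real number $y$, let $R_J(y)$ be the result of the updates
\[
y\leftarrow w_j-|w_j-y|,
\]
performed for $j\in J$ in increasing order. Each update contains $y$ only once.
Hence, if $Y$ is a formula, then $R_J(Y)$ is a formula of size $\size(Y)+|J|$.

\begin{lemma}\label{lem:reflect}
For all $w\in\mathbb R^k$ and $y\in\mathbb R$, the following hold.
\begin{enumerate}[(i)]
\item $R_J(y)\le\min\{y,\mu_J\}$.
\item If $y\le\mu_J$, then $R_J(y)=y$.
\item If $J\ne\emptyset$, then $0\le\mu_J-R_J(y)\le|\mu_J-y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
One update replaces $y$ by $\min\{y,2w_j-y\}$. This is at most $\min\{y,w_j\}$,
and it equals $y$ when $y\le w_j$. Parts (i) and (ii) follow. The map $R_J$ is
$1$-Lipschitz and fixes $\mu_J$ by (ii). Together with (i), this gives (iii).
\end{proof}

Thus a chain keeps a candidate that does not exceed the minimum, and it pushes
every other candidate down to the minimum or lower. We use one chain for each
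group of variables. Put $K_h=2^{h(h+1)/2}$ for integers $h\ge0$.

\begin{lemma}\label{lem:group}
Let $I$ be an index set with $1\le|I|\le K_h$. There is a homogeneous formula
$G_I$ of size at most $h2^{h+1}|I|$ such that
\begin{equation}\label{eq:G}
G_I\le\mu_I^+\ \text{ everywhere},\qquad
G_I\ge\mu_I/K_h\ \text{ whenever }\mu_I>0.
\end{equation}
If $h\ge1$, then also $G_I\ge0$ everywhere.
\end{lemma}

\begin{proof}
For $h=0$ we have $I=\{i\}$, and we take $G_I=w_i$. Let $h\ge1$. Since
$K_h=2^hK_{h-1}$, we can split $I$ into $m\le2^h$ nonempty sets $I_1,\ldots,I_m$,
each with at most $K_{h-1}$ elements. Take the formulas $G_{I_p}$ given by the
case $h-1$, and define
\[
G_I=2^{-h}\sum_{p=1}^m\big(R_{I\setminus I_p}(G_{I_p})\big)^+\ \ge0.
\]
By Lemma~\ref{lem:reflect}(i), each summand is at most
$(\min\{\mu_{I_p}^+,\mu_{I\setminus I_p}\})^+=\mu_I^+$. This gives the first
inequality in \eqref{eq:G}.

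Suppose that $\mu_I>0$, and choose $p$ with $\mu_{I_p}=\mu_I$. Then
$\mu_I/K_{h-1}\le G_{I_p}\le\mu_I\le\mu_{I\setminus I_p}$. By
Lemma~\ref{lem:reflect}(ii), the $p$-th summand equals $G_{I_p}$. Hence
$G_I\ge\mu_I/K_h$.

Finally, since $m\le|I|$ and $m\le2^h$,
\begin{align*}
\size(G_I)&\le\sum_{p=1}^m\Big(2\big(\size(G_{I_p})+|I|-|I_p|\big)+1\Big)\\
&\le(h-1)2^{h+1}|I|+2(m-1)|I|+m\ \le\ h2^{h+1}|I|.\qedhere
\end{align*}
\end{proof}

From now on $h$ is the least integer with $K_h\ge k$. Then $h\ge1$ and
$h(h-1)<2\log k$, so $h\le\sqrt{2\log k}+1$. Put
\begin{equation}\label{eq:U}
U(k)=(h2^{h+1}+1)k=O\Big(k\,2^{\sqrt{2\log k}}\sqrt{\log k}\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $k\ge2$.
\begin{enumerate}[(i)]
\item There is a complementarity formula of size at most $U(k)$.
\item Let $0<\varepsilon<1$ and
$N=\lceil\log(K_h/\varepsilon)\rceil=O(\log(k/\varepsilon))$. There is a formula
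$F_\varepsilon$ of size at most $k+N(U(k)+k)$ such that
\begin{equation}\label{eq:rel}
0\le\mu(w)-F_\varepsilon(w)\le\varepsilon|\mu(w)|
\qquad\text{for all }w\in\mathbb R^k.
\end{equation}
In particular, $F_\varepsilon$ is a complementarity formula.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be the formula of Lemma~\ref{lem:group} for the full index set, and let
$W=\sum_jw_j^-$, which has size $k$. Then
\begin{equation}\label{eq:GW}
\mu^+/K_h\le G\le\mu^+,\qquad \mu^-\le W\le k\mu^-.
\end{equation}
Hence $G-W$ has the same sign as $\mu$ at every point. This proves (i).

For (ii), let $D=K_hG+W$. This formula has size at most $U(k)$, and \eqref{eq:GW}
gives $|\mu|\le D\le K_h|\mu|$. Write $R$ for the chain over the full index set,
and define
\[
Y_0=R(0),\qquad Y_i=R\big(Y_{i-1}+2^{-i}D\big)\quad(i\ge1).
\]
We claim that $0\le\mu-Y_i\le2^{-i}D$. For $i=0$ this follows from
Lemma~\ref{lem:reflect}(iii). If it holds for $i-1$, then
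$|\mu-Y_{i-1}-2^{-i}D|\le2^{-i}D$, and Lemma~\ref{lem:reflect}(iii) gives it for
$i$. Therefore $F_\varepsilon=Y_N$ satisfies \eqref{eq:rel}. The formula $Y_0$ has
size $k$. Each step uses $Y_{i-1}$ once and adds at most $U(k)+k$ absolute values.
\end{proof}

These formulas contain minus signs. The next theorem returns to the exact form of
\cite{wei}.

\begin{theorem}\label{thm:positive}
Let $k\ge2$. There is a positive complementarity formula of size at most $2U(k)$.
There is also a complementarity formula in $\mathcal N_r$ with
$r=2\lceil\log k\rceil$.
\end{theorem}

\begin{proof}
We first reduce both statements to the orthant. Suppose that the zeros of a
formula $P$ in $\mathbb R^k_+$ are exactly the boundary points. Let $\Lambda$ be a
Lipschitz constant of $P$ for the $1$-norm. If $w\notin\mathbb R^k_+$, then the
componentwise positive part $w^+$ is a boundary point, so
$P(w)\ge P(w^+)-\Lambda W(w)=-\Lambda W(w)$. Since $W$ vanishes on the orthant and
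is positive outside it,
\begin{equation}\label{eq:pen}
P+(\Lambda+1)W
\end{equation}
is a complementarity formula. Note that $W$ is a positive formula.

Put $S=\sum_jw_j$. Every homogeneous formula $Q$ satisfies $|Q|\le CS$ on
$\mathbb R^k_+$ for some constant $C$. On the orthant we then have
\begin{equation}\label{eq:neg}
-|Q|=\big|\,|Q|-CS\,\big|-CS,\qquad \pm Q=|Q\pm CS|-CS.
\end{equation}
Apply the first identity to every minus sign of $-G$, starting from the bottom of
the tree. This gives a positive formula $P$ of size at most $2\size(G)$ that equals
$-G$ on the orthant. Then \eqref{eq:pen} is positive and has size at most $2U(k)$.

For the second statement let $d=\lceil\log k\rceil$. If $d=1$, then
$-\mu\in\mathcal N_1\subset\mathcal N_2$, so assume $d\ge2$. Each $\mathcal N_r$
is closed under positive scaling and under adding affine functions. Let
$P,Q\in\mathcal N_r$ be homogeneous. By the second identity in \eqref{eq:neg},
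$P+Q$ and $P-Q$ agree on the orthant with homogeneous members of
$\mathcal N_{r+1}$. Hence $\max\{P,Q\}=\frac12(P+Q+|P-Q|)$ agrees there with a
homogeneous member of $\mathcal N_{r+2}$. For $r=0$ this maximum already lies in
$\mathcal N_1$. Taking maxima in pairs for $d$ rounds, we obtain
$P\in\mathcal N_{2d-1}$ with $P=\max_j(-w_j)=-\mu$ on the orthant.

Each $w_j^-$ is a nonnegative member of $\mathcal N_1$, and $Q'+Q=Q'+|Q|$ when
$Q\ge0$. Summing in pairs gives $W\in\mathcal N_{d+1}\subset\mathcal N_{2d-1}$. So
\eqref{eq:pen}, written as $P+|(\Lambda+1)W|$, lies in $\mathcal N_{2d}$.
\end{proof}

We now turn to the dynamical model. With $F_\varepsilon$ from
Theorem~\ref{thm:upper} and a gain $\gamma>0$, put
\begin{equation}\label{eq:g}
\Phi_\varepsilon(x)=F_\varepsilon(A_0x+q_0,\ldots,A_sx+q_s),\qquad
g(x)=\gamma M^\top\Phi_\varepsilon(x).
\end{equation}

\begin{theorem}\label{thm:dyn}
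Assume that \eqref{eq:cond} holds and that
$0<\varepsilon<(\sigma-\beta)/(\sigma+\beta)$. Put
$\delta=\sigma-\beta-\varepsilon(\sigma+\beta)>0$, and let $x_*$ solve
\eqref{eq:evlcp}. Then, for all $x\in\mathbb R^n$,
\begin{equation}\label{eq:eb}
\frac{\|\Phi_\varepsilon(x)\|}{(1+\varepsilon)(\|M\|+\beta)}
\le\|x-x_*\|\le\frac{\|\Phi_\varepsilon(x)\|}{\delta}.
\end{equation}
Moreover, $x_*$ is a globally fixed-time stable equilibrium of the model
\eqref{eq:ode} with $g$ as in \eqref{eq:g}. The settling time is at most
\begin{equation}\label{eq:T}
T_{\max}=\frac2{c_1(1-\lambda_1)}+\frac2{c_2(\lambda_2-1)},
\end{equation}
where
\[
c_1=\frac{2^{(\lambda_1-1)/2}\rho_1\gamma^{\lambda_1}\delta^{1+\lambda_1}}
{\|M\|^{1-\lambda_1}},\qquad
c_2=2^{(1-\lambda_2)/2}\rho_2\gamma^{\lambda_2}\delta^{2\lambda_2}.
\]
\end{theorem}

\begin{proof}
Write $z=x-x_*$ and $u=Mz$, so that $\|u\|\ge\sigma\|z\|$. By
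Lemma~\ref{lem:wei} and \eqref{eq:rel},
\[
\|\Phi(x)-u\|\le\beta\|z\|\le\frac\beta\sigma\|u\|,\qquad
\|\Phi_\varepsilon(x)-\Phi(x)\|\le\varepsilon\|\Phi(x)\|
\le\varepsilon\Big(1+\frac\beta\sigma\Big)\|u\|.
\]
These inequalities give the left half of \eqref{eq:eb}. Adding them gives
\begin{equation}\label{eq:sector}
\|\Phi_\varepsilon(x)-u\|\le(1-\delta/\sigma)\|u\|.
\end{equation}
Hence $\|\Phi_\varepsilon(x)\|\ge(\delta/\sigma)\|u\|\ge\delta\|z\|$, which is the
right half of \eqref{eq:eb}. By \eqref{eq:sector} we also have
$\|\Phi_\varepsilon(x)-u\|^2\le\|u\|^2$, and therefore
\begin{equation}\label{eq:inner}
z^\top g(x)=\gamma u^\top\Phi_\varepsilon(x)
\ge\frac\gamma2\|\Phi_\varepsilon(x)\|^2\ge\frac{\gamma\delta^2}2\|z\|^2.
\end{equation}
The map $g$ is Lipschitz and vanishes at $x_*$, so Lemma~\ref{lem:exist} applies.

The rest follows the Lyapunov argument of \cite[Theorem 7]{wei}. Let $z\ne0$. We
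combine \eqref{eq:inner} first with
$\|g(x)\|\le\gamma\|M\|\,\|\Phi_\varepsilon(x)\|$, and then with
$\|g(x)\|\ge z^\top g(x)/\|z\|$. This gives
\begin{align*}
z^\top g(x)\,\|g(x)\|^{\lambda_1-1}
&\ge\frac{\gamma^{\lambda_1}\delta^{1+\lambda_1}}{2\|M\|^{1-\lambda_1}}
\|z\|^{1+\lambda_1},\\
z^\top g(x)\,\|g(x)\|^{\lambda_2-1}
&\ge\Big(\frac{\gamma\delta^2}2\Big)^{\lambda_2}\|z\|^{1+\lambda_2}.
\end{align*}
Thus $V=\frac12\|z\|^2$ satisfies
${\rm d}V/{\rm d}t\le-c_1V^{(1+\lambda_1)/2}-c_2V^{(1+\lambda_2)/2}$, and
Lemma~\ref{lem:ft} yields \eqref{eq:T}.
\end{proof}

\begin{remark}
After the factor $4^s$ is absorbed into $\gamma$, the bound \eqref{eq:T} is that
of \cite[Theorem 7]{wei} with $\sigma-\beta$ replaced by $\delta$. It tends to
that bound as $\varepsilon\to0$, while the size grows only like
$\log(1/\varepsilon)$. The hypothesis \eqref{eq:cond} concerns the original data.
We do not claim that the matrices $B_v$ of the short equation satisfy the singular
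value condition themselves.
\end{remark}

\section{The lower bound}\label{sec:lower}
In this section we prove the lower bound in \eqref{eq:main}. The proof tests a
formula only on special inputs. A nonnegative vector is \emph{separated} if any
two of its positive components differ by a factor of at least $4$.

We will remove variables one at a time and watch absolute values become linear. A
\emph{state} consists of a rooted tree, a nonempty set $X$ of \emph{live}
variables, a linear form $\ell_v$ on $\mathbb R^X$ at each node, and a sign $c_v$
at each non-root node. Each non-root node is either \emph{active} or
\emph{inactive}. The nodes compute
\[
F_v=\ell_v+\sum_{u\text{ active child of }v}c_u|F_u|
+\sum_{u\text{ inactive child of }v}c_uF_u .
\]
The state is \emph{valid} if, for every separated $w\in\mathbb R^X_+$, the root
vanishes at $w$ exactly when some component of $w$ is zero. An active node is
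\emph{lowest} if no other active node lies below it. We use two operations.

\begin{itemize}
\item \emph{Deleting} a variable $a\in X$, when $|X|\ge2$. Evaluate all nodes at
$e_a$. Make every active node $v$ with $F_v(e_a)\ne0$ inactive, and multiply its
sign $c_v$ by $\sign F_v(e_a)$. Then remove $a$ from $X$ and from all the forms.
\item \emph{Cleaning} a lowest active node $v$ whose function $F_v$, a linear
form, involves at most one live variable. On $\mathbb R^X_+$ we then have
$|F_v|=\eta F_v$ for a fixed $\eta\in\{1,-1\}$. Make $v$ inactive and multiply
$c_v$ by $\eta$.
\end{itemize}

\begin{lemma}\label{lem:valid}
Deleting and cleaning preserve validity. A valid state without active nodes has
exactly one live variable.
\end{lemma}

\begin{proof}
Cleaning changes no value on $\mathbb R^X_+$. Let $F'_v$ be the functions after
deleting $a$, and fix $w\in\mathbb R^{X\setminus\{a\}}$. For small $\tau>0$ we
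have $|\alpha+\tau\xi|=|\alpha|+\tau(\sign\alpha)\xi$ if $\alpha\ne0$, and
$|\alpha+\tau\xi|=\tau|\xi|$ if $\alpha=0$. Induction up the tree therefore gives
\begin{equation}\label{eq:local}
F_v(e_a+\tau w)=F_v(e_a)+\tau F'_v(w)\qquad\text{for all small }\tau>0.
\end{equation}
The root vanishes at $e_a$, because $|X|\ge2$. If $w$ is separated, then so is
$e_a+\tau w$ for small $\tau$, and it has a zero component exactly when $w$ does.
Hence the new state is valid.

Without active nodes the root computes a linear form. If $|X|\ge2$, this form
vanishes at every $e_a$. It then vanishes at positive separated vectors too, which
contradicts validity.
\end{proof}

By substituting the inactive nodes, we can write the function at an active node
$v$, or at the root, as
\begin{equation}\label{eq:contract}
F_v=\hat\ell_v+\sum_u\pm|F_u|.
\end{equation}
Here $u$ runs over the active nodes below $v$ with no active node strictly between
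$u$ and $v$. The linear form $\hat\ell_v$ is a signed sum of $\ell_v$ and the
forms of the substituted nodes. A live variable $a$ is \emph{simple} at an active
node $v$ if exactly one active node $u$ in the subtree of $v$, possibly $v$
itself, has $\hat\ell_u(e_a)\ne0$.

Next we record where the occurrences of a variable can cancel. Fix an initial
state. A non-root node $v$ is \emph{$a$-marked} if $\ell_v$ involves $a$, or if at
least two children of $v$ have subtrees containing a form that involves $a$. An
\emph{$a$-segment} is a path that starts at an $a$-marked node, goes upward, and
stops just before the next $a$-marked node or the root. The $a$-segments partition
the non-root nodes whose subtrees involve $a$. Let $\nu_a$ be their number.

Segments are defined from the initial state and are not changed by later
operations. Segments of different variables count as distinct, even if they
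consist of the same nodes. An $a$-segment $\pi$ is \emph{lit} at $v$ if $v\in\pi$,
the node $v$ is active, and $a$ is live and simple at $v$.

\begin{lemma}\label{lem:lit}
Suppose that, after some operations, the $a$-segment $\pi$ is lit at $v$.
\begin{enumerate}[(i)]
\item $F_v(e_a)\ne0$, so deleting $a$ makes $v$ inactive.
\item $\pi$ is lit at every active node of $\pi$ above $v$.
\item Under further operations, $\pi$ stays lit at $v$ as long as $v$ is active.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the unique active node in the subtree of $v$ with
$\hat\ell_u(e_a)\ne0$.

(i) The active nodes of this subtree that are not on the path from $u$ to $v$
vanish at $e_a$. Applying \eqref{eq:contract} along the path gives
$|F_v(e_a)|=|\hat\ell_u(e_a)|\ne0$.

(ii) Let $v'\in\pi$ be active and above $v$. No node above $v$, up to and
including $v'$, is $a$-marked. So every form in the subtree of $v'$ that involves
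$a$ lies in the subtree of $v$. Since $v$ is active, these forms enter no
$\hat\ell$ outside the subtree of $v$. Hence $a$ is simple at $v'$.

(iii) Making a node $u'$ below $v$ inactive adds $\pm\hat\ell_{u'}$ to the form
$\hat\ell$ of its nearest active ancestor, and leaves the other forms $\hat\ell$
unchanged. Only one of the forms in question involves $a$, so its coefficient
cannot cancel. Removing another variable from the forms does not affect this
coefficient. Finally, if $a$ itself is deleted, then $v$ becomes inactive by (i).
\end{proof}

Part (i) is where the absolute value matters. It would fail for $t^+$, which can
turn a nonzero number into zero. The next lemma is the core of the proof.

\begin{lemma}\label{lem:kraft}
Every valid initial state satisfies $\sum_{a\in X}4^{-\nu_a}\le1$.
\end{lemma}

\begin{proof}
Rank all segments in a linear order, so that a segment whose top node has smaller
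depth ranks higher. Ties are broken arbitrarily. Since segments are upward paths,
we have the following property.
\begin{itemize}
\item[$(*)$] Suppose that $\pi'$ outranks $\pi$, that $v\in\pi$, and that $\pi'$
contains $v$ or a node below $v$. Then $\pi'$ contains $v$ and every node of $\pi$
above $v$.
\end{itemize}
Give each variable the weight $\omega_a=4^{-\nu_a}$. We eliminate variables in
rounds. Each round doubles some weights, and each doubling of $\omega_a$ is
charged to an $a$-segment.

\emph{Choice of a path.} A round begins by cleaning as long as possible. If no
active node remains, the process stops. Otherwise the linear form at each lowest
active node involves at least two live variables, and each of them is simple
there. The \emph{leader} of a lowest active node is the highest ranking segment
lit at it. Choose a lowest active node $v_0$ whose leader $\pi$ has the least rank
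among all leaders, and let $a$ be the variable of $\pi$.

Let $v_0,v_1,\ldots,v_m$ be the active nodes of $\pi$, listed upward. Let $p\le m$
be the largest index such that no segment outranking $\pi$ is lit at any of
$v_0,\ldots,v_p$. It exists because $\pi$ is the leader of $v_0$. We claim that
\begin{equation}\label{eq:path}
v_0,\ldots,v_p\text{ are the only active nodes in the subtree of }v_p.
\end{equation}
The path from $v_0$ to $v_p$ lies in $\pi$. So any further active node would lie
off this path, and the subtree would contain a lowest active node $u\ne v_0$. The
leader $\pi'$ of $u$ differs from $\pi$, because no upward path contains both $u$
and $v_0$. By the choice of $v_0$, it outranks $\pi$. By $(*)$ and
Lemma~\ref{lem:lit}(ii), $\pi'$ is lit at $v_p$. This contradicts the definition
of $p$ and proves \eqref{eq:path}.

Let $B$ be the set of live variables other than $a$ that occur in
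$\hat\ell_{v_0},\ldots,\hat\ell_{v_p}$. It is nonempty, since $\hat\ell_{v_0}$
involves two variables. For $b\in B$, let $v_{i(b)}$ be the first of these nodes
at which $b$ occurs. By \eqref{eq:path}, $b$ is simple at $v_{i(b)}$. Hence the
$b$-segment $\pi_b$ through $v_{i(b)}$ is lit there, and so $\pi$ outranks
$\pi_b$.

\emph{The move.} We compare $\omega_a$ with $\sum_{b\in B}\omega_b$.
\begin{enumerate}[(A)]
\item If $\sum_{b\in B}\omega_b\ge\omega_a$, delete $a$. For each $b\in B$, double
$\omega_b$ and charge $\pi_b$.
\item Otherwise delete the variables of $B$ one at a time. Double $\omega_a$ and
charge $\pi$.
\end{enumerate}
In both cases the total weight of the live variables does not decrease. At least
one variable is deleted, and at least one stays live.

\emph{A segment is charged at most once by a move (A).} By
Lemma~\ref{lem:lit}(i) and (ii), deleting $a$ makes all of $v_0,\ldots,v_m$
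inactive. Every active node of $\pi_b$ was among these nodes. For nodes at or
below $v_{i(b)}$ this follows from \eqref{eq:path}. For nodes above $v_{i(b)}$ it
follows from $(*)$, since $\pi$ outranks $\pi_b$. So $\pi_b$ has no active node
left, and it is never charged again.

\emph{A segment is charged at most once by a move (B).} After $B$ is deleted, the
forms $\hat\ell$ at those of $v_0,\ldots,v_p$ that remain active involve no
variable other than $a$. By \eqref{eq:path}, the cleaning that opens the next
round makes all of them inactive. If $p=m$, then $\pi$ has no active node left. If
$p<m$, then before the move some segment $\pi'$ outranking $\pi$ was lit at
$v_{p+1}$. By $(*)$ and Lemma~\ref{lem:lit}(ii), it was lit at all of
$v_{p+1},\ldots,v_m$. By Lemma~\ref{lem:lit}(iii), it stays lit at each of them as
long as that node is active. In either case $\pi$ is never a leader in a later
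round.

\emph{End of the process.} The process stops after finitely many rounds, with no
active node. By Lemma~\ref{lem:valid}, exactly one variable $a$ is then live. Its
weight has been doubled at most $2\nu_a$ times, so it is at most $1$. The total
weight never decreased, and hence the initial total is at most $1$.
\end{proof}

A single linear form may involve all the variables, so it remains to pass from the
number of segments to the number of absolute values.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, and let $F$ be a formula such that, for every separated
$w\in\mathbb R^k_+$, we have $F(w)=0$ exactly when $\mu(w)=0$. Then
\[
\size(F)\ge\frac16\log k!\ge\frac k6\log\frac k{\rm e}.
\]
In particular, $L(k)\ge\frac16\log k!$, and a complementarity formula in
$\mathcal N_r$ must have $r\ge\log k+\log\log k-O(1)$.
\end{theorem}

\begin{proof}
We first remove the constant terms. Declare a non-root node $v$ inactive if
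$F_v(0)\ne0$, multiply its sign by $\sign F_v(0)$, and declare the other non-root
nodes active. Then drop the constant terms of all $\ell_v$. As in
\eqref{eq:local}, the new functions satisfy $F_v(\tau w)=F_v(0)+\tau F'_v(w)$ for
small $\tau>0$. Since $F(0)=0$, we obtain a valid state with $k$ live variables
and at most $\size(F)$ active nodes.

We claim that every valid state with $m\ge2$ live variables has a variable whose
deletion makes at least $\frac16\log m$ active nodes inactive. By
\eqref{eq:contract}, we may contract the inactive nodes and assume that all
non-root nodes are active. Regard this state as the initial state in
Lemma~\ref{lem:kraft}. Then some variable $a$ has $\nu_a\ge\frac12\log m$. Let $E$
be the set of non-root nodes with $F_v(e_a)\ne0$. We count the two kinds of
$a$-marked nodes.

If $\ell_v(e_a)\ne0$ at a non-root node $v$, then $v$ or one of its children lies
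in $E$. So there are at most $2|E|$ such nodes. Call such a node \emph{minimal} if
no form below it involves $a$. Minimal nodes satisfy $F_v(e_a)=\ell_v(e_a)$, so
they lie in $E$. A node with two children whose subtrees involve $a$ is a
branching node of the tree formed by the paths from the minimal nodes to the root.
That tree has at most $|E|$ leaves, and hence at most $|E|$ branching nodes.
Altogether $\nu_a\le3|E|$. Deleting $a$ makes the nodes of $E$ inactive, which
proves the claim.

Apply the claim for $m=k,k-1,\ldots,2$, using Lemma~\ref{lem:valid} at each step.
No node is counted twice, so $\size(F)\ge\frac16\sum_{m=2}^k\log m$. The bound on
$r$ follows from $2^r-1\ge L(k)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} applies in particular to formulas that compute the minimum
exactly. It also covers reformulations adapted to the matrices, already for $n=1$.
Fix $A_0,\ldots,A_s\in\mathbb R$, let the $B_v$ depend on them arbitrarily, and
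let the $b_v$ be affine in $(q_0,\ldots,q_s)$. If the resulting equation is
equivalent to \eqref{eq:evlcp} for all $q_0,\ldots,q_s$, then setting $x=0$ gives
a complementarity formula in these variables.
\end{remark}

\section{Examples}\label{sec:ex}
The first example shows that Theorem~\ref{thm:lower} is sharp up to a constant
factor under its own hypothesis. The second evaluates the bounds for several
values of $k$.

\begin{exam}\label{ex:sep}
There is a formula of size at most $3k\lceil\log k\rceil$ that equals $\mu(w)$ for
every separated $w\in\mathbb R^k_+$.

Split the indices into two nonempty sets $I$ and $J$. Start from $y=\mu_I$ and
make three passes, each in increasing order of the indices:
\begin{align*}
y&\leftarrow w_j-|w_j-y| &&(j\in J),\\
y&\leftarrow |y+w_i/2|-w_i/2 &&(i\in I),\\
y&\leftarrow |y+w_j|-w_j &&(j\in J).
\end{align*}
Call the result $Z_I$. Note that the map $y\mapsto|y+c|-c$ fixes every $y\ge-c$
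and sends every $y\le-c$ to $-y-2c$. If $\mu_I\le\mu_J$, then no update changes
$y$, and $Z_I=\mu_I$.

Suppose that $\mu_I>\mu_J$, and let $j$ be the first index in $J$ with
$w_j<\mu_I$. Separation gives $w_j\le\mu_I/4$. The first pass therefore returns
$2w_j-\mu_I\in[-\mu_I,-\mu_I/2]$. Exactly one $i\in I$ has $w_i=\mu_I$, and all
others have $w_i\ge4\mu_I$. So only this $i$ acts in the second pass, which
returns $-2w_j$. In the third pass, the indices $j'$ before $j$ have
$w_{j'}\ge\mu_I\ge2w_j$ and change nothing. The index $j$ gives $0$, and the later
indices keep it. Hence $Z_I=0$.

Define $Z_J$ by exchanging $I$ and $J$. For a separated vector, $\mu_I=\mu_J$ is
possible only if both are zero. Thus $Z_I+Z_J=\mu$ in all cases. This expression
uses $\mu_I$ and $\mu_J$ once each and contains $3k$ further absolute values.
Splitting evenly and recursing for $\lceil\log k\rceil$ levels gives the stated
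size.

Consequently the least size for separated inputs is $\Theta(k\log k)$. A lower
bound of larger order for $L(k)$ would have to use inputs that are not separated.
\end{exam}

\begin{exam}
Table~\ref{tab:size} evaluates \eqref{eq:U} and Theorem~\ref{thm:lower} at $k=K_h$
for $h=3,4,5,6$. The balanced tree is shorter than our bound when $k$ is small,
and the gain over it appears only for large $k$. These numbers measure the length
of the written equation. They do not measure the cost of evaluating $\Phi$, for
which $s$ comparisons per component suffice once the $A_jx+q_j$ are known.

\begin{table}[ht]
\centering
\caption{Numbers of absolute values for $k=s+1$ affine maps.}\label{tab:size}
\begin{tabular}{lcccc}
\toprule
$k$ & $2^6$ & $2^{10}$ & $2^{15}$ & $2^{21}$\\
\midrule
Reformulation in \cite{wei} & $2^{63}-1$ & $2^{1023}-1$ & $2^{32767}-1$
 & $2^{2097151}-1$\\
Balanced tree (rounded) & $21k$ & $341k$ & $10923k$ & $699051k$\\
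Upper bound $U(k)$ & $49k$ & $129k$ & $321k$ & $769k$\\
Lower bound (rounded down) & $0.75k$ & $1.42k$ & $2.25k$ & $3.25k$\\
\bottomrule
\end{tabular}
\end{table}
\end{exam}

\section{Conclusions}\label{sec:con}
Among componentwise reformulations without auxiliary variables, the $2^s-1$
absolute values of \cite{wei} can be reduced to $s^{1+o(1)}$, but not to
$o(s\log s)$. By a separate construction, the order of the NGAVE can be reduced
from $s$ to $O(\log s)$, which is optimal up to a constant factor. If minus signs
are allowed and \eqref{eq:cond} holds, a sufficiently accurate short residual
retains the error bound and the fixed-time stability of \cite{wei}. Two questions
remain open. One is the exact growth of $L(k)$ within \eqref{eq:main}. The other
is whether a formula of size $o(k^2)$ can compute the minimum exactly on all of
$\mathbb R^k$.

\end{document}
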